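# Instance-Optimal Batch Complexity of Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren, Jin and Xu (2024) showed that three batches suffice for the optimal regret $(c^*+o(1))\log T$ on a fixed linear bandit instance as the horizon $T\to\infty$. At finite horizons, their algorithm uses $O(\log(1/\Delta_{\min}))$ batches in expectation. We determine how far these batch guarantees can be improved when the regret bound must hold uniformly over instances. For a fixed number of arms and under mild regularity conditions, we prove that every policy with regret $O(\min\{c^*,\sqrt T\}\log T)$ needs $\Omega(1+\log c^*/\log\log T)$ batches on *every* instance. In particular, three batches require $T\ge\exp(\Omega(c^*))$. We give one algorithm that matches this order on all instances, with regret $(1+o(1))\min\{c^*,\sqrt T\}\log T$. Batch complexity is therefore governed by $c^*$ rather than by the minimum gap. When $c^*=(\log T)^a$ and $2a$ is not an integer, the optimal number of batches lies between $3+\lfloor a\rfloor$ and $3+\lfloor 2a\rfloor$. Both ends are attained exactly, the lower by *End of Optimism* instances and the upper by multi-armed bandits.

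## 1 Introduction

In a batched linear bandit, the learner commits to a group of pulls before it sees any of their rewards. Each batch may take months, as in a clinical trial, so the number of batches matters as well as the regret.

Ren et al. (2024) proposed the E$^4$ algorithm for this problem. It is nearly minimax optimal, and on each fixed instance it attains the optimal asymptotic regret constant $c^*$ with three batches in expectation. With a second choice of exploration rates, it also has a gap-dependent regret bound. It then uses $O(\log(1/\Delta_{\min}))$ batches in expectation and $O(\log T)$ in the worst case. The authors ask whether optimal instance-dependent regret and optimal batch complexity can be achieved together.

This question has two parts that their results leave open. First, a limit taken at a fixed instance does not say how long the horizon must be before three batches are enough. Second, $\Delta_{\min}$ need not be the right parameter. In the *End of Optimism* instances of Lattimore and Szepesvári (2017), it tends to zero while $c^*$ stays bounded.

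We address both parts by studying policies whose regret is within a constant factor of $\min\{c^*,\sqrt T\}\log T$ on all instances at once. We associate with each instance a deterministic sequence of allocations, called its *envelope*. With high probability no such policy samples faster than the envelope, and one algorithm nearly keeps up with it.

**Table 1.** Regret and batch complexity. The last two rows hold in the setting of Section 3.

| | Regret | Batches on a given instance | Batches in the worst case |
|---|---|---|---|
| E$^4$, first rates | $\tilde O(\sqrt{dT})$, asymptotically optimal | $3$ as $T\to\infty$ | $O(\log\log T)$ |
| E$^4$, second rates | as above, and gap-dependent | $O(\log(1/\Delta_{\min}))$ | $O(\log T)$ |
| Lower bound (Gao et al., 2019) | $O(\log T/\Delta_{\min})$ | – | $\Omega\big(\frac{\log T}{\log\log T}\big)$ |
| Lower bound (Theorem 5.2) | $O(\min\{c^*,\sqrt T\}\log T)$ | $\Omega\big(1+\frac{\log_+c^*}{\log\log T}\big)$ | $\Omega\big(\frac{\log T}{\log\log T}\big)$ |
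| Algorithm 1 | $(1+o(1))\min\{c^*,\sqrt T\}\log T$ | $\le 3+\frac{(2+o(1))\log_+c^*}{\log\log T}$ | $O\big(\frac{\log T}{\log\log T}\big)$ |

**Our contributions** are the following.

- We prove a batch lower bound for every arm set and every regular instance. It shows that $b\ge3$ batches are possible only if $\log T=\Omega((c^*)^{1/(b-2)})$.
- We give an algorithm that matches the order of this bound on every such instance, with regret multiplier $1+o(1)$. For a fixed number of arms, this answers the question of Ren et al. in our setting. The algorithm never uses more than $O(\log T/\log\log T)$ batches.
- We compute the exact number of batches for two families of instances. They show that the leading constants $1$ and $2$ in our lower and upper bounds cannot be improved.

**Notation.** Throughout, $L=\log T$, $\varepsilon=1/\log L$ and $\log_+=\max\{\log,0\}$. Inequalities between vectors are entrywise. The positive constants $C,\kappa,T_0$ depend only on the number of arms $K$ and the reward bound $r$, and $C,\kappa$ may change between lines. They do not depend on the arm set or the instance. We always assume $T\ge T_0$.

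## 2 Related Work

Perchet et al. (2016) and Gao et al. (2019) established worst-case trade-offs between batches and regret for multi-armed bandits. Esfandiari et al. (2021), Ruan et al. (2021) and Yu and Oh (2025) studied minimax regret for batched linear bandits. Jin et al. (2021) and Ren et al. (2024) obtained asymptotic optimality with a constant expected number of batches. The lower bounds in this line assert that some hard instance exists. They do not give the batch complexity of a specified instance.

The closest results concern pure exploration. Building on Tao et al. (2019), Tuynman and Degenne (2025) proved instance-wise lower bounds that are logarithmic in the sample complexity. Their explicit bounds require that complexity to scale homogeneously along a line of instances, and their upper bound does not have the denominator of their lower bound. Jin, Zhang and Zhou (2025) bounded the batch complexity of best arm identification from above by an instance-dependent recursion, including for linear bandits. Regret minimization differs because the price of a pull is unknown, and the cheapest source of information can change with the scale of the uncertainty.

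The constant $c^*$ comes from Graves and Lai (1997) and Lattimore and Szepesvári (2017). Tirinzoni et al. (2020), Kirschner et al. (2021), Lee et al. (2021) and Wagenmaker and Foster (2023) combined exact or approximate instance optimality with finite-time guarantees. They did not optimize the number of batches.

We use several ideas from earlier work. Our lower bound examines the first batch that is too large, as in Gao et al. (2019). Our last exploration batch follows an estimated optimal allocation and ends with a likelihood ratio test, as in Ren et al. (2024), after Garivier and Kaufmann (2016). The inverse-gap weights in our analysis go back to Abe and Long (1999), and related designs appear in Lee et al. (2021).

## 3 Preliminary

The arm set $\mathcal X$ consists of $K$ distinct vectors spanning $\mathbb R^d$, with $d\ge2$. Pulling $x$ returns $\mu_x(\theta)=\langle x,\theta\rangle$ plus independent $\mathcal N(0,1)$ noise. Let $\mu^*(\theta)=\max_x\mu_x(\theta)$ and $\Delta_x(\theta)=\mu^*(\theta)-\mu_x(\theta)$. The regret is $R_T(\theta)=\mathbb E_\theta\sum_{t\le T}\Delta_{x_t}(\theta)$. When the best arm is unique, we call it $x^*$ and put $\Delta_{\min}=\min_{x\ne x^*}\Delta_x$.

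Define
$$\Theta_s=\{\theta:\ \max_x|\mu_x(\theta)|\le s,\ \ \mu^*(\theta)\ge1/s\}.$$
Fix $r\ge2$. The learner knows that $\theta\in\Theta:=\Theta_r$. We call $\theta$ **regular** if $\theta\in\Theta_{r/2}$, its best arm is unique, and $\Delta_{\min}\ge T^{-1/3}$. Any parameter whose means are within $1/r$ of those of a regular instance lies in $\Theta$.

**The asymptotic constant.** For an allocation $n\in[0,\infty)^{\mathcal X}$, let $\|v\|_n^2=\sum_xn_x\langle x,v\rangle^2$. The *evidence* that $n$ provides at $\theta$ is
$$S(\theta,n)=\inf\{\|\lambda-\theta\|_n^2:\ \lambda\in\mathbb R^d\text{ has more than one best arm}\}.$$
It is nondecreasing, concave and homogeneous of degree one in $n$. If $x^*$ is unique, then
$$S(\theta,n)=\inf_{v:\,q(v)>0}\frac{\|v\|_n^2}{q(v)^2},\qquad q(v)=\max_{x\ne x^*}\frac{|\langle x-x^*,v\rangle|}{\Delta_x(\theta)}.\tag{1}$$
Indeed, a tie at $\theta+v$ forces $q(v)\ge1$, and $q(v)=1$ gives a tie at one of $\theta\pm v$. The program of Lattimore and Szepesvári (2017) is thus
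$$c^*(\theta)=\inf\{\langle n,\Delta(\theta)\rangle:\ S(\theta,n)\ge2\},$$
with $c^*=\infty$ at ties. By homogeneity,
$$c^*(\theta)\le 2\langle n,\Delta(\theta)\rangle/S(\theta,n)\qquad\text{whenever }S(\theta,n)>0.\tag{2}$$
The choice $n_x=8/\max\{\Delta_x,\Delta_{\min}\}^2$ shows that $c^*\le8K/\Delta_{\min}$. We write
$$c(\theta)=\min\{c^*(\theta),\sqrt T\},\qquad \ell=\log\big(L\,c(\theta)\big).$$
On regular instances, $c=c^*<\sqrt T/2$.

**Definition 3.1.** For $A\ge1$, a policy is *$A$-competitive* if $R_T(\lambda)\le A\,c(\lambda)\log T$ for every $\lambda\in\Theta$.

**Remark 3.2.** Without a restriction such as $\mu^*\ge1/r$, competitive policies need not exist. Take $\mathcal X=\{e_1,-e_1,e_2\}$ and $\theta=(\pm T^{-1/4},-1)$. Both instances have $c^*\le2$. Their divergence over the first $\sqrt T$ rounds is at most $2$, so every policy has regret $\Omega(T^{1/4})$ on one of them.

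## 4 An Instance-Optimal Batched Algorithm

Under a parameter $\lambda$, a competitive policy can afford about $L\,c(\lambda)/\Delta_x(\lambda)$ pulls of $x$. This limit also applies under $\theta$ until the data separate $\theta$ from $\lambda$. The next definition combines these limits over all $\lambda$.

**Definition 4.1.** For $\theta\in\mathbb R^d$ and an allocation $n$, let
$$G_x(\theta,n)=\inf_{\lambda\in\Theta:\ \Delta_x(\lambda)>0}\ \frac{c(\lambda)}{\Delta_x(\lambda)}\exp\big(\|\lambda-\theta\|_n^2\big).$$
The *envelope* of $\theta$ with rate $M>0$ is the sequence
$$n_M^0=0,\qquad n_M^{k+1}=M\,G(\theta,n_M^k).$$
Its *depth* is $D(\theta,M)=\inf\{k:\ S(\theta,n^k_M)\ge1\}$.

Since $G$ is nondecreasing in $n$, induction gives $n_M^k\le n_M^{k+1}$, and $n^k_{sM}\ge s\,n_M^k$ for $s\ge1$.

The algorithm follows the envelope using an estimate of $\theta$. The vector $N$ counts all pulls made so far, and the algorithm halts as soon as it has made $T$ pulls.

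> **Algorithm 1: Follow the Envelope**
>
> **Initialization:** $N=0$, $\hat\theta=0$, $J=\lceil2L/\log L\rceil$, $\beta=2(1+3\varepsilon)L$.
>
> **For** batches $j=1,\dots,2J$:
>
> 1. Let $(m,\tau)=(\varepsilon L,\varepsilon)$ if $j\le J$, and $(m,\tau)=(L^3,1/L)$ otherwise. Set $g=G(\hat\theta,\tau N)$ and $t=mg$.
> 2. *Certification.* Let
> $$W=\{w\ge0:\ S(\hat\theta,w)\ge2,\ \ \langle w,\Delta(\hat\theta)\rangle\le(1+\varepsilon)c(\hat\theta),\ \ w\le Lg\}.$$
> If $S(\hat\theta,N)\ge\varepsilon^{-4}$ and $W\ne\emptyset$, take $w\in W$ of least Euclidean norm and set $t\leftarrow\max\{t,(1+8\varepsilon)Lw\}$.
> 3. *Exploration.* Pull each arm $x$ until $N_x\ge t_x$.
> 4. *Estimation.* Let $\hat\theta$ be the least squares estimate from all the data.
> 5. *Elimination.* If $S(\hat\theta,N)>\beta$, leave the loop.
>
> *Exploitation.* Pull a best arm of $\hat\theta$ in all remaining rounds.

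**Batches $j\le J$.** The true parameter is one of the candidates in the infimum defining $g$. As a result, the targets in Step 1 typically cost only $O(\varepsilon L\,c(\theta))$. They are cumulative counts, so this cost is paid once rather than once per batch.

We call a batch *certifying* if the test in Step 2 passes. With high probability, the first certifying batch ends the loop. The constraint $w\le Lg$ limits the damage when $\hat\theta$ is misleading.

**Batches $j>J$.** These occur with probability at most $L^{-4}$. Their higher rate ensures that the algorithm commits to a wrong arm with probability at most $1/T$.

## 5 Theoretical Analysis

**Definition 5.1.** A batched policy chooses the size and the pulls of each batch from the rewards of earlier batches and its own randomness. We write $B$ for the random number of batches it uses to make $T$ pulls.

We start with the lower bound.

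**Theorem 5.2.** *Consider any arm set, any regular instance $\theta$, and any $A$-competitive policy.*

*(a) With probability at least $1-K\sqrt A/\ell$ under $\theta$,*
$$B\ \ge\ \max\left\{D(\theta,L\ell^4)+1,\ \ 2+\left\lfloor\frac{\log(Lc^*)}{\log(L\ell^7)}\right\rfloor\right\}.$$

*(b) For each integer $b\ge3$ there are constants $C',T'$, depending only on $K,r,A,b$, such that if $T\ge T'$ and $\mathbb P_\theta(B\le b)\ge1/2$, then $c^*(\theta)\le C'(\log T)^{b-2}$.*

**Remark 5.3.** We always have $\ell\ge\log(L/r)$, so the probability in (a) tends to one uniformly over instances. The bound applies even to a policy designed to use few batches on the particular instance $\theta$. By (b), the three-batch regime begins only at horizons exponential in $c^*$.

The upper bound is stated in terms of the same quantities.

**Theorem 5.4.** *Algorithm 1 uses at most $2J+1=O(\log T/\log\log T)$ batches. For every $\theta\in\Theta$,*
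$$R_T(\theta)\le\Big(1+\frac C{\log\log T}\Big)\min\{c^*(\theta),\sqrt T\}\log T.$$
*Moreover, with probability at least $1-L^{-4}$,*
$$B\le3+\left\lfloor\frac{2\log_+c(\theta)}{\log(\varepsilon^8L)}\right\rfloor.\tag{3}$$
*On the same event, if $c(\theta)<\sqrt T/2$, then*
$$B\le D(\theta,L\ell^{-7})+2.\tag{4}$$

The bounds (3) and (4) also hold in expectation, up to an additive $o(1)$. Since $\ell\le L$, the two theorems give the following.

**Corollary 5.5.** *Fix $A>1$. For all large $T$, uniformly over arm sets and regular instances,*
$$\inf_{A\text{-competitive policies}}\mathbb E_\theta[B]=\Theta\Big(1+\frac{\log_+c^*(\theta)}{\log\log T}\Big),$$
*and Algorithm 1 attains this order on all these instances simultaneously.*

*Suppose further that $c^*=(\log T)^{a+o(1)}$, where $a>0$ and $2a\notin\mathbb Z$. Then, with probability tending to one, any $A$-competitive policy uses at least $3+\lfloor a\rfloor$ batches, and Algorithm 1 uses at most $3+\lfloor2a\rfloor$.*

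**Remark 5.6.** The depth gives a finer description than $c^*$ alone. If $\log_+c^*\le L^{o(1)}$, then $L\ell^4$ and $L\ell^{-7}$ are both $L^{1+o(1)}$. Theorem 5.2(a) and (4) then differ only by one batch and this lower-order change in the rate.

## 6 Examples

Both ends of the range in Corollary 5.5 are attained. We say that a family of instances indexed by $T$ *needs exactly $b$ batches* if two conditions hold. For every fixed $A$, all $A$-competitive policies satisfy $\mathbb P_\theta(B\ge b)\to1$. And Algorithm 1 satisfies $\mathbb P_\theta(B=b)\to1$.

**Theorem 6.1.** *Let $a>0$ with $2a\notin\mathbb Z$.*

*(a) **Multi-armed bandits.** If $\mathcal X$ is the standard basis, every family of regular instances with $c^*=L^{a+o(1)}$ needs exactly $3+\lfloor2a\rfloor$ batches.*

*(b) **End of Optimism instances.** Let $\zeta=T^{-1/4}$, $\gamma=L^{-a/2}$, and*
$$\mathcal X=\{(1,0),\,(0,1),\,(1-\zeta,2\zeta)\},\qquad\theta=\big(1,\tfrac{1-\gamma}2\big).$$
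*Then $c^*=\Theta(L^a)$, and the family needs exactly $3+\lfloor a\rfloor$ batches.*

In (b), $\Delta_{\min}=\zeta\gamma\le T^{-1/4}$. The bound $O(\log(1/\Delta_{\min}))$ is therefore of order $\log T$, while the true batch complexity is constant.

## 7 Conclusion and Future Work

For uniformly competitive regret, the batch complexity of a regular instance has order $1+\log_+c^*/\log\log T$. When $c^*$ is polylogarithmic in $T$, the geometry of the instance can change the leading constant by a factor of two, and by no more.

Our results treat $K$ as fixed. We have not optimized the dependence on $K$, and we make no claim that $G$ can be computed efficiently in high dimension. It remains open to close the gap described in Remark 5.6 on every instance, and to find the sharp constants when $c^*$ is polynomial in $T$.

## A Properties of the Envelope

The four lemmas in this section are deterministic and are proved in Appendix D. For $\delta>0$, define the allocations
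$$\sigma_\delta(\theta)_x=\frac1{\delta(\Delta_x(\theta)+\delta)},\qquad\sigma^*=\sigma_{1/c(\theta)}(\theta).$$

**Lemma A.1.** *Suppose $S(\theta,n)>0$, $0<\eta<1$ and $\|\lambda-\theta\|_n^2\le\eta^2S(\theta,n)$. Then $\lambda$ and $\theta$ have the same unique best arm, and $|\Delta_x(\lambda)-\Delta_x(\theta)|\le\eta\Delta_x(\theta)$ for all $x$. Moreover,*
$$(1-\eta)^2S(\theta,\cdot)\le S(\lambda,\cdot)\le(1+\eta)^2S(\theta,\cdot),\qquad\frac{1-\eta}{(1+\eta)^2}\le\frac{c^*(\lambda)}{c^*(\theta)}\le\frac{1+\eta}{(1-\eta)^2}.$$

The next lemma is the reason that $\Delta_{\min}$ disappears from our bounds. However small the gaps are, some nearly optimal allocation has all its entries of order at most $(c^*)^2$.

**Lemma A.2.** *Every $\theta\in\Theta_s$ has $c^*(\theta)\ge1/s$. If $\theta\in\Theta_{2r}$ has a unique best arm and $0<\eta\le1$, there is an allocation $w$ with*
$$S(\theta,w)\ge2,\qquad\langle w,\Delta(\theta)\rangle\le(1+\eta)c^*,\qquad w\le C\eta^{-3}\sigma_{1/c^*}(\theta).$$
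*Consequently, $S(\theta,\sigma_\delta(\theta))\ge\kappa/(\delta c^*)$ for $\delta\le1/c^*$.*

Gaps on $\Theta$ are at most $2r$, so the first assertion gives
$$G_x(\theta,n)\ge1/(2r^2)\qquad\text{for all }\theta,n,x.\tag{5}$$

**Lemma A.3.** *Let $\theta\in\Theta$. Then $G(\theta,\sigma_\delta(\theta))\ge\kappa\,\sigma_\delta(\theta)$ for every $\delta\ge1/c(\theta)$. If $Q:=\kappa M\ge1$, then for all $k\ge1$,*
$$n_M^k\ge\min\Big\{Q,\ \frac{Q^k}{(r\,c(\theta))^2}\Big\}\,\sigma^*.$$

**Lemma A.4.** *Let $\theta$ be regular and $M\ge2r^4$. Then every entry of $n_M^1$ is at most $CM$, and for all $k\ge1$,*
$$S(\theta,n_M^k)\le2(Ck^2M)^k/c^*(\theta).$$

## B Lower Bounds on the Batch Complexity

Let $N^j$ count the pulls in the first $j$ batches. We add empty batches after the horizon is reached.

**Lemma B.1.** *Every $A$-competitive policy satisfies*
$$\mathbb P_\theta\big(N^j\le n_M^j\text{ for all }j\le k\big)\ge1-kK\sqrt{AL/M}.$$

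*Proof.* Let $\mathcal F_j$ be generated by the policy's randomness and the data of the first $j$ batches. Since $N^{j+1}$ is $\mathcal F_j$-measurable, so is the event
$$E=\{N^j\le n_M^j,\ \ N_x^{j+1}>n_{M,x}^{j+1}\}.$$
Fix $\lambda\in\Theta$ with $\Delta_x(\lambda)>0$, and let $\Lambda=d\mathbb P_\theta/d\mathbb P_\lambda$ on $\mathcal F_j$. Expanding the Gaussian densities gives
$$\Lambda^2\exp(-\|\lambda-\theta\|_{N^j}^2)=d\mathbb P_{2\theta-\lambda}/d\mathbb P_\lambda\quad\text{on }\mathcal F_j.$$
Hence $\mathbb E_\lambda[\Lambda^2\mathbf 1_E]\le\exp(\|\lambda-\theta\|^2_{n_M^j})$. Markov's inequality and competitiveness give
$$\mathbb P_\lambda(E)\le\frac{AL\,c(\lambda)}{\Delta_x(\lambda)\,n^{j+1}_{M,x}}.$$
By Cauchy–Schwarz, $\mathbb P_\theta(E)^2\le\mathbb P_\lambda(E)\,\mathbb E_\lambda[\Lambda^2\mathbf 1_E]$. Taking the infimum over $\lambda$ yields
$$\mathbb P_\theta(E)^2\le\frac{AL\,G_x(\theta,n_M^j)}{n_{M,x}^{j+1}}=\frac{AL}M.$$
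A union bound over $x$ and $0\le j<k$ completes the proof. ∎

**Lemma B.2.** *Let $\theta$ be regular, $r^4L\le M\le L^5$, and $S(\theta,n_M^k)\le L/40$. Then every $A$-competitive policy satisfies*
$$\mathbb P_\theta(B\le k+1)\le(k+1)K\sqrt{AL/M}.$$

*Proof.* By Lemma B.1, it suffices to show that the entries of $n_M^{k+1}$ sum to less than $T$. For $k=0$, this follows from Lemma A.4, so let $k\ge1$.

For $x\ne x^*$, taking $\lambda=\theta$ in the definition of $G$ gives $n^{k+1}_{M,x}\le MT^{1/2+1/3}$.

For $x^*$, choose $v$ with $\|v\|_{n_M^k}^2\le L/40$ such that $\theta+v$ has a tie. Then $\langle y-x^*,v\rangle\ge\Delta_y$ for some $y\ne x^*$, so $\lambda=\theta+2v$ satisfies $\Delta_{x^*}(\lambda)\ge T^{-1/3}$. By (5),
$$\langle x,2v\rangle^2\le r^2L/(5M)\le r^{-2}\qquad\text{for all }x,$$
so $\lambda\in\Theta$. It follows that $n_{M,x^*}^{k+1}\le MT^{1/2+1/3+1/10}$.

The sum of the entries is at most $KL^5T^{14/15}<T$. ∎

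### Proof of Theorem 5.2

**(a)** Take $M=L\ell^4$. Since $\log(L/r)\le\ell\le L$, this rate is in the range of Lemma B.2. Consider
$$k'=D(\theta,M)-1,\qquad k''=\big\lfloor\ell/\log(L\ell^7)\big\rfloor.$$
It suffices to check that $k+1\le\ell$ and $S(\theta,n_M^k)\le L/40$ for both values of $k$. We then apply Lemma B.2 to the larger one.

Lemmas A.2 and A.3 give
$$S(\theta,n_M^k)\ge\kappa\min\{Q,\ Q^k/(rc^*)^2\}.$$
Here $Q\ge L$ and $c^*\le e^\ell$, so the right side is at least $1$ at $k=\lfloor\ell\rfloor$. Thus $k'+1\le\ell$. Also $S(\theta,n_M^{k'})<1$ by the definition of depth.

Clearly $k''+1\le\ell$. If $k''=0$, the evidence is zero. Otherwise, Lemma A.4 and $(L\ell^7)^{k''}\le Lc^*$ give
$$S(\theta,n_M^{k''})\le\frac{2(CL\ell^6)^{k''}}{c^*}\le\frac{2CL}\ell\le\frac L{40}.$$

**(b)** Take $M=\max\{r^4,9b^2K^2A\}L$ and $k=b-1$. If $S(\theta,n_M^k)\le L/40$, Lemma B.2 would give $\mathbb P_\theta(B\le b)\le1/3$. Hence $S(\theta,n_M^k)>L/40$, and Lemma A.4 gives
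$$c^*\le80(Cb^2M)^{b-1}/L=C'L^{b-2}.\qquad∎$$

## C Proofs of Theorems 5.4 and 6.1

Draw $T$ rewards for each arm in advance. Let $\hat\mu_{x,i}$ be the mean of the first $i$ rewards of $x$, and set
$$Z=\sum_x\max_{i\le T}\ i\,(\hat\mu_{x,i}-\mu_x(\theta))^2,\qquad\mathcal E=\{Z\le(8K+16)\log L\}.$$
Least squares is an orthogonal projection, so $\|\hat\theta-\theta\|_N^2\le Z$ throughout the run. On $\mathcal E$ we have $e^{\varepsilon Z}\le C$ and $Z\le\varepsilon^{-2}$.

**Lemma C.1.** *We have $\mathbb P(Z>\beta)\le1/T$ and $\mathbb P(\mathcal E^c)\le\mathbb E[e^{\varepsilon Z}\mathbf 1_{\mathcal E^c}]\le L^{-4}$.*

### C.1 Proof of Theorem 5.4

Write $c=c(\theta)$. The bound $B\le2J+1$ holds by construction.

**Comparison with the envelope.** Taking $\lambda=\theta$ in the definition of $g$ gives
$$g_x\Delta_x(\theta)\le c\,e^{\tau Z}\le c\,e^{\varepsilon Z}.\tag{6}$$
In the other direction, $\|\lambda-\hat\theta\|_N^2\ge\frac12\|\lambda-\theta\|_N^2-Z$ gives
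$$g\ge e^{-\tau Z}G(\theta,\tau N/2).\tag{7}$$
By induction, after $k$ consecutive completed batches with the same $(m,\tau)$,
$$\tau N/2\ge n_M^k\qquad\text{for every }M\le\tau me^{-\tau Z}/2.\tag{8}$$
On $\mathcal E$ and during the first $J$ batches, we may take $M=M_0:=\varepsilon^3L$.

**On $\mathcal E$, a certifying batch ends the loop.** At the start of such a batch, $Z\le\varepsilon^2S(\hat\theta,N)$. Lemma A.1, centered at $\hat\theta$, gives
$$S(\theta,w)\ge2(1-\varepsilon)^2,\qquad\langle w,\Delta(\theta)\rangle\le(1+C\varepsilon)c.\tag{9}$$
If the batch is completed, the new counts satisfy $S(\theta,N)\ge2(1+8\varepsilon)(1-\varepsilon)^2L$. Applying Lemma A.1 at $\theta$ with $\eta=\varepsilon$, the new estimate satisfies
$$S(\hat\theta,N)\ge2(1+8\varepsilon)(1-\varepsilon)^4L>\beta.$$

**A sufficient condition for certification.** Suppose that $c<\sqrt T/2$, and that for some $1\le k<J$,
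$$S(\theta,n_{M_0}^k)\ge\varepsilon^{-3},\qquad G(\theta,n_{M_0}^k)\ge\varepsilon\sigma^*.\tag{10}$$
We claim that $B\le k+2$ on $\mathcal E$. It suffices to show that batch $k+1$ is certifying if the loop reaches it.

After batch $k$, (8) gives $S(\theta,N)\ge2\varepsilon^{-4}$. Lemma A.1 with $\eta=\varepsilon$ then gives $S(\hat\theta,N)\ge\varepsilon^{-4}$. It also shows that the gaps and the constant $c^*$ at $\hat\theta$ are within a factor $2$ of those at $\theta$. In particular, $c(\hat\theta)=c^*(\hat\theta)$.

By (5), every arm has been pulled at least $\varepsilon L/(2r^2)$ times. The estimated means are therefore within $1/(2r)$ of the true ones, and $\hat\theta\in\Theta_{2r}$. Lemma A.2 at $\hat\theta$ provides an allocation $w\le C\varepsilon^{-3}\sigma^*$ that meets the first two constraints of $W$. By (7), (8) and (10), $Lg\ge\kappa\varepsilon L\sigma^*\ge w$. Thus $W\ne\emptyset$, which proves the claim.

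**The bound (3).** Let
$$k_1=1+\big\lfloor2\log_+c/\log(\varepsilon^8L)\big\rfloor.$$
Then $k_1<J$, because $c\le\sqrt T$. Since $Q=\kappa M_0\ge r^2\varepsilon^{-4}\cdot\varepsilon^8L$, Lemma A.3 gives $n_{M_0}^{k_1}\ge\varepsilon^{-4}\sigma^*$.

If $c<\sqrt T/2$, Lemmas A.2 and A.3 now give (10) at $k_1$. If $c\ge\sqrt T/2$, a best arm has $\sigma^*_x=c^2\ge T/4$, so by (8), $k_1$ batches of the loop cannot be completed within the horizon. In both cases $B\le k_1+2$ on $\mathcal E$, and the loop never reaches batch $J+1$.

**The bound (4).** Let $k_2=D(\theta,L\ell^{-7})$. We may assume $k_2<k_1$. Since $\varepsilon\ell\ge1/2$,
$$s:=\frac{M_0}{L\ell^{-7}}=\varepsilon^3\ell^7\ge\max\{\varepsilon^{-3},8\ell\}.$$
Hence $n=n_{M_0}^{k_2}$ satisfies $S(\theta,n)\ge s$, which is the first condition in (10). For the second, consider any $\lambda\in\Theta$ with $\Delta_x(\lambda)>0$.

- If $\|\lambda-\theta\|_n^2\le S(\theta,n)/4$, Lemma A.1 gives $x\ne x^*$ and $c(\lambda)/\Delta_x(\lambda)\ge\kappa c/\Delta_x(\theta)\ge\kappa\sigma_x^*$.
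- Otherwise $\exp(\|\lambda-\theta\|_n^2)\ge e^{2\ell}\ge c^2\ge\sigma_x^*$, while $c(\lambda)/\Delta_x(\lambda)\ge1/(2r^2)$.

Thus $G(\theta,n)\ge\kappa\sigma^*\ge\varepsilon\sigma^*$, and (4) follows.

**Regret of the loop.** Each count $N_x$ exceeds the largest target set for $x$ by at most one. On $\mathcal E$, only $m=\varepsilon L$ is used and at most one batch is certifying. By (6) and (9), the regret of the loop on $\mathcal E$ is at most
$$CK\varepsilon Lc+2rK+(1+8\varepsilon)(1+C\varepsilon)Lc.$$
Since $c\ge1/r$, this is at most $(1+C\varepsilon)Lc$ after enlarging $C$.

On every outcome $t\le L^3g$, so by (6) the regret of the loop is at most $K(L^3ce^{\varepsilon Z}+2r)$. By Lemma C.1, the event $\mathcal E^c$ contributes at most $Cc/L$ in expectation.

**Regret of the final batch.** Suppose $Z\le\beta$. If Step 5 ends the loop, then $S(\hat\theta,N)>Z$, and Lemma A.1 shows that the chosen arm is optimal.

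Suppose instead that all $2J$ batches are completed. Apply (8) to the last $J$ of them with $M=L^2e^{-3}/2$. Here $Q\ge L$ and $Q^{J-1}\ge T^2/L\ge(rc)^2$, so Lemma A.3 gives $N\ge L^2\sigma^*$. This exceeds the horizon if $c\ge\sqrt T/2$. Otherwise Lemma A.2 gives $S(\theta,N)\ge\kappa L^2\ge4Z$, and Lemma A.1 gives $S(\hat\theta,N)\ge\kappa L^2/4>\beta$. So the chosen arm is optimal in this case too.

The final batch therefore contributes at most $2rT\,\mathbb P(Z>\beta)\le2r$. Adding the contributions proves the regret bound. ∎

### C.2 Proof of Theorem 6.1

**(a)** The upper bound is (3). For the standard basis, $c^*=\sum_{x\ne x^*}2/\Delta_x$ (Lattimore and Szepesvári, 2017), so $\Delta_{\min}=L^{-a+o(1)}$.

Let $M=L\ell^4=L^{1+o(1)}$ and $h_k=\max_{x\ne x^*}n_{M,x}^k$. For $k\ge1$, obtain $\lambda$ by lowering every suboptimal mean by $h_k^{-1/2}$, which is at most $1/r$ by (5). Then $\lambda\in\Theta$ and $\|\lambda-\theta\|^2_{n_M^k}\le K$. Also $c(\lambda)/\Delta_x(\lambda)\le2Kh_k$ for $x\ne x^*$. Hence $h_{k+1}\le CMh_k$. Since $h_1\le CM$ by Lemma A.4, we get $h_k\le(CM)^k$.

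Raising the second-best mean by $\Delta_{\min}$ creates a tie, so
$$S(\theta,n_M^k)\le h_k\Delta_{\min}^2\le L^{k-2a+o(1)}.$$
For $k=1+\lfloor2a\rfloor$, this is $o(L)$. Lemma B.2 gives $B\ge3+\lfloor2a\rfloor$ with probability tending to one.

**(b)** Number the arms in the order listed. The gaps are $\Delta_2=(1+\gamma)/2$ and $\Delta_3=\zeta\gamma$, so $\theta$ is regular. In (1) we have $q(v)\le3\|v\|_2/\gamma$. Therefore
$$S(\theta,n)\ge\gamma^2\min\{n_1,n_2\}/9,\qquad c^*(\theta)\le18\gamma^{-2}.\tag{11}$$

Now let $\|\lambda-\theta\|_2\le1/10$ and $\phi=\lambda_1-2\lambda_2$. We claim that
$$c^*(\lambda)\ge\max\{|\phi|,\zeta\}^{-2}.\tag{12}$$
Arm 2 has gap at least $0.3$, and $\mu_1(\lambda)-\mu_3(\lambda)=\zeta\phi$. If $\phi=0$, there is a tie and the claim is trivial. Otherwise let $y$ be the worse of arms 1 and 3, and take
$$v=(0,\phi/2)\ \text{ if }\phi>0,\qquad v=|\phi|\big(\zeta,-\tfrac{1-\zeta}2\big)\ \text{ if }\phi<0.$$
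This $v$ is orthogonal to the best arm, and $\langle y,v\rangle=\Delta_y(\lambda)$. Hence $S(\lambda,w)\le\phi^2(w_2/4+\zeta^2w_y)$. Evidence $2$ thus requires $w_2\ge4\phi^{-2}$ or $w_y\ge(\zeta\phi)^{-2}$, which proves (12).

In particular $c^*(\theta)=\Theta(L^a)$, and Theorem 5.2(a) gives the lower bound.

For the upper bound, suppose $n_1,n_2\ge h$ with $1\le h\le\gamma^{-2}$. Let $\lambda\in\Theta$ and $R=\|\lambda-\theta\|_n$.

- If $R\le\sqrt h/10$, then $\max\{|\phi|,\zeta\}\le3(1+R)/\sqrt h$, and (12) gives $c(\lambda)\ge h/(9(1+R)^2)$.
- Otherwise $c(\lambda)\ge1/r\ge h/(100rR^2)$.

It follows that $G_x(\theta,n)\ge\kappa h$ for every $x$. By (5) and induction, every entry of $n_M^k$ is at least $\min\{(\kappa M)^k,\kappa M\gamma^{-2}\}$.

For $M=L\ell^{-7}=L^{1-o(1)}$ and $k=1+\lfloor a\rfloor$, this exceeds $9\gamma^{-2}$. By (11), $D(\theta,M)\le1+\lfloor a\rfloor$, and (4) completes the proof. ∎

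## D Proofs of Technical Lemmas

### D.1 Proof of Lemma A.1

By (1), $q(\lambda-\theta)\le\eta$. This gives the assertions about the best arm and the gaps. Substituting the gap bounds into (1), and then into the definition of $c^*$, gives the rest. ∎

### D.2 Proof of Lemma A.2

We may assume that the best arm is unique. Write $v_x=\langle x,v\rangle$. If $u_{x^*}=0$, then $|u_x|\le q(u)\Delta_x$ for all $x$.

Since $d\ge2$ and the arms span $\mathbb R^d$, some $u$ has $u_{x^*}=0$ and $q(u)>0$. If $\theta\in\Theta_s$ and $S(\theta,w)\ge2$, then
$$2q(u)^2\le\|u\|_w^2\le q(u)^2\sum_xw_x\Delta_x^2\le2s\,q(u)^2\langle w,\Delta\rangle.$$
Thus $c^*\ge1/s$.

Now let $s=2r$ and $\xi=\eta/10$. Choose $w^0$ with $S(\theta,w^0)\ge2$ and $p:=\langle w^0,\Delta\rangle\le(1+\xi)c^*$. Put $U=p^2/\xi$ and define
$$w^1_x=\min\{w_x^0,U\}\quad(x\ne x^*),\qquad w^1_{x^*}=s^2\big(2+s\sqrt{KU}\big)^2/\xi^2.$$

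Given $v$, let $t=v_{x^*}/\mu^*$ and $u=v-t\theta$. Then $u_{x^*}=0$. Since $q(\theta)=1$, we also have $q(v)\le q(u)+|t|$.

An arm with $w_x^0>U$ has $\Delta_x\le p/U$. Together, these arms contribute at most $q(u)^2p^2/U=\xi q(u)^2$ to $\|u\|_{w^0}^2$. Consequently,
$$\sqrt{2-\xi}\;q(u)\le\|u\|_{w^1}\le\|v\|_{w^1}+|t|s\sqrt{KU}.$$
The second step is the triangle inequality over the arms other than $x^*$.

Since $|t|\le s\|v\|_{w^1}/\sqrt{w^1_{x^*}}$, we obtain
$$\sqrt{2-\xi}\;q(v)\le\|v\|_{w^1}+|t|\big(2+s\sqrt{KU}\big)\le(1+\xi)\|v\|_{w^1}.$$
Hence $w=\frac{(1+\xi)^2}{1-\xi/2}\,w^1$ has evidence at least $2$ and cost at most $(1+\eta)c^*$. Its entries satisfy
$$w_x\le\min\{C\eta^{-3}(c^*)^2,\ 2c^*/\Delta_x\}\le 2C\eta^{-3}\sigma_{1/c^*}(\theta)_x.$$

The last assertion follows by taking $\eta=1$ and using $\sigma_\delta\ge\sigma_{1/c^*}/(\delta c^*)$ for $\delta\le1/c^*$. ∎

### D.3 Proof of Lemma A.3

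Write $\sigma=\sigma_\delta(\theta)$ and $\Delta_x=\Delta_x(\theta)$. Fix $\lambda\in\Theta$, and put $R=\|\lambda-\theta\|_\sigma$ and $P=1+R^2$. For every arm,
$$|\mu_x(\lambda)-\mu_x(\theta)|\le R\sqrt{\delta(\Delta_x+\delta)}\le(\Delta_x+P\delta)/2.$$
Hence $|\mu^*(\lambda)-\mu^*(\theta)|\le P\delta/2$, and $|\Delta_x(\lambda)-\Delta_x|\le\Delta_x/2+P\delta$. It follows that
$$\Delta_x(\lambda)\le2P(\Delta_x+\delta),\qquad\sigma\ge\sigma_\delta(\lambda)/(3P).\tag{13}$$

We claim that $c(\lambda)\ge\kappa/(P^2\delta)$. Since $\sqrt T\ge c(\theta)\ge1/\delta$, we may assume $c^*(\lambda)<1/\delta$. Lemma A.2 and (13) then give
$$S(\lambda,\sigma)\ge\frac{\kappa}{P\delta\,c^*(\lambda)}.$$
If $S(\lambda,\sigma)\le4P$, the claim follows. Otherwise, Lemma A.1, centered at $\lambda$ with $\eta=1/2$, gives $c^*(\lambda)\ge c^*(\theta)/6\ge1/(6\delta)$. This proves the claim.

Combining the claim with (13), for $\Delta_x(\lambda)>0$ we have
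$$\frac{c(\lambda)}{\Delta_x(\lambda)}\,e^{R^2}\ge\frac{\kappa\,e^{R^2}}{(1+R^2)^3}\,\sigma_x.$$
The ratio $e^{R^2}/(1+R^2)^3$ is bounded away from zero, which proves the first assertion. We may take its constant $\kappa$ to be at most $1/2$.

For the second assertion, let $c=c(\theta)$ and $\delta_k=\max\{rQ^{-k/2},1/c\}$, so that $\delta_0=r$. We show by induction that $n_M^{k+1}\ge Q\sigma_{\delta_k}$. The case $k=0$ follows from (5). For the inductive step, observe that
$$Q\sigma_{\delta_k}\ge\sigma_{\delta_k/\sqrt Q}\ge\sigma_{\delta_{k+1}},$$
and apply the first assertion at $\delta_{k+1}$.

Finally, $\sigma_\delta\ge\sigma^*/(c\delta)^2$ for $\delta\ge1/c$. Taking $\delta=\delta_{k-1}$ gives the stated bound. ∎

### D.4 Proof of Lemma A.4

We first show that a parameter can be moved away from all ties without decreasing a chosen gap.

**Lemma D.1.** *Let $n$ have positive entries. For every $\lambda_0$, arm $x$ and $t>0$, there is $\lambda$ with*
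$$\|\lambda-\lambda_0\|_n\le t,\qquad\Delta_x(\lambda)\ge\Delta_x(\lambda_0),\qquad S(\lambda,n)\ge t^2/K^6.$$

*Proof.* Draw $\lambda$ uniformly from the $\|\cdot\|_n$-ball of radius $t$ around $\lambda_0$. The function $\Delta_x$ is convex and the ball is symmetric, so $\Delta_x(\lambda)\ge\Delta_x(\lambda_0)$ with probability at least $1/2$.

All ties lie in a union of fewer than $K^2/2$ hyperplanes. A one-dimensional marginal of the uniform distribution on a Euclidean ball of radius $t$ has density at most $d/(2t)$. So $\lambda$ is within $\|\cdot\|_n$-distance $t/K^3$ of a given hyperplane with probability at most $d/K^3\le K^{-2}$. The union of these events has probability less than $1/2$. ∎

**The first step.** Fix $x$. Since $d\ge2$, there is $\lambda_0\perp x$ with $\max_y|\mu_y(\lambda_0)|=\mu^*(\lambda_0)=1$. Apply Lemma D.1 with $n=(1,\dots,1)$ and $t=1/2$. The resulting $\lambda$ lies in $\Theta$ and has $\Delta_x(\lambda)\ge1$. By (2), $c^*(\lambda)\le C$. Hence $n_{M,x}^1\le CM$.

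**Later steps.** Fix $k$ and abbreviate $n^j=n_M^j$. For $1\le j\le k$, define
$$\mathcal B_j=\{\lambda:\|\lambda-\theta\|_{n^j}\le1-j/k\},\qquad u_x^j=\max_{\lambda\in\mathcal B_j}\Delta_x(\lambda),\qquad p_j=\sum_xn_x^ju_x^j.$$
By (5), all entries of $n^j$ are at least $r^2$, so $\mathcal B_j\subseteq\Theta$. The first step gives $p_1\le CM$.

Let $j<k$, and let $\lambda_0\in\mathcal B_{j+1}$ attain $u_x^{j+1}>0$. Apply Lemma D.1 with $n=n^j$ and $t=1/k$. Since $n^j\le n^{j+1}$, the resulting $\lambda$ lies in $\mathcal B_j$. It satisfies $\Delta_x(\lambda)\ge u_x^{j+1}$, and (2) gives $c(\lambda)\le2K^6k^2p_j$.

Using this $\lambda$ in the definition of $G$ yields
$$n_x^{j+1}u_x^{j+1}\le2eK^6k^2M\,p_j.$$
Summing over $x$ gives $p_{j+1}\le Ck^2Mp_j$. Since $\mathcal B_k=\{\theta\}$, we conclude that $\langle n^k,\Delta(\theta)\rangle=p_k\le(Ck^2M)^k$. The lemma now follows from (2). ∎

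### D.5 Proof of Lemma C.1

Let $Z_x$ be the summand of $Z$ for arm $x$. Cover $[1,T]$ by at most $2L/\varepsilon$ intervals of the form $[u,(1+\varepsilon)u]$. The Gaussian maximal inequality on each interval gives
$$\mathbb P(Z_x>z)\le(4L/\varepsilon)\,e^{-z/(2+2\varepsilon)}.$$
Integrating, $\mathbb Ee^{Z_x/(2+4\varepsilon)}\le1+8L/\varepsilon^2\le L^2$. The $Z_x$ are independent, so $\mathbb Ee^{Z/(2+4\varepsilon)}\le L^{2K}$.

Markov's inequality now gives
$$\mathbb P(Z>\beta)\le L^{2K}e^{-(1+\varepsilon/2)L}\le1/T.$$
Finally, $1/(2+4\varepsilon)-\varepsilon\ge1/4$, so
$$\mathbb E[e^{\varepsilon Z}\mathbf 1_{\mathcal E^c}]\le L^{2K}e^{-(2K+4)\log L}=L^{-4}.\qquad∎$$
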